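\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem}{Theorem}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}

\title{A Sharp Lower Bound for Forward and One-Sided\\
Fraction-Free Determinant Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider determinant algorithms that obtain each new minor from known
minors by a Pl\"ucker exchange identity of any length, evaluated term by
term. If such an algorithm is forward or one-sided, it needs at least
$(2n^3-3n^2+n)/6$ multiplications and divisions. This class contains
Dodgson's algorithm and Malaschonok's one-pass, combined and recursive
algorithms. The recursive algorithm meets the bound up to $O(n^2\log n)$,
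so the best leading constant in the class is exactly $1/3$.
\end{abstract}

\section{Introduction}

A determinant over an integral domain can be found without leaving the
domain if every stored value is a minor and every division is exact. Such
fraction-free algorithms are standard for matrices with integer or
polynomial entries.

They go back to Dodgson \cite{Dod}; see also Bareiss \cite{Bar}.
Malaschonok \cite{Mal95} compared Dodgson's algorithm, a one-pass algorithm
and a combination of the two. In units of $n^3/12$, they make asymptotically
$12$, $8$ and $7$ multiplications and divisions. His later recursive
algorithm \cite{Mal97} needs $4$ units with ordinary matrix multiplication.
With Strassen's multiplication \cite{Str} it becomes subcubic, but it then
multiplies sums of minors.

The closest lower bounds are in other restricted models. Klyuev and
Kokovkin-Shcherbak \cite{KK} obtained $n^3/3+O(n^2)$ for solving a linear
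system by operations on whole rows and columns. Demmel \cite{Dem} obtained
bounds for matrix factorizations by restricting the data from which each
result may be computed. Here the only output is the determinant, and the
algorithm may pass through arbitrary minors, one at a time.

Let $A=(a_{ij})$ have order $n\ge2$. As in \cite{Mal95}, $\delta^k$ is the
corner minor of order $k$. Replacing its column $i$ by column $j$ gives
$\delta^k_{ij}$, and bordering it by row $i$ and column $j$ gives
$a^{k+1}_{ij}$. Put
\[
N(n)=1^2+2^2+\dots+(n-1)^2=(2n^3-3n^2+n)/6 .
\]
Section 2 defines exchange algorithms and two subclasses, the forward and
the one-sided algorithms. We obtain the following evaluations.

\noindent 1. Every forward or one-sided exchange algorithm makes at least
$N(n)$ multiplications and divisions.

\noindent 2. It makes at least $N(n-1)$ multiplications.

\noindent 3. The recursive algorithm is one-sided and makes at most
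$N(n)+2n^2\lceil\log_2n\rceil$ multiplications and divisions. This count is
essentially that of \cite{Mal97}.

The proof rests on a trade-off. Near a matrix of rank $k$, the determinant
reduces to a determinant with $(n-k)^2$ entries. An algorithm may ignore
some directions in the space of these entries; the one-pass algorithm
ignores almost half of them. We show that it must pay for them by computing
kernel vectors of large submatrices, and that the price is at least the
saving.

\section{Exchange algorithms}

A minor is a pair $T=(I_T,J_T)$ of a row set and a column set of equal size
$|T|$, its \emph{order}. Its value is $[T]$. The empty minor has value $1$.

A \emph{column family} of \emph{level} $g$ is a pair $C=(I_C,J_C)$ with $g$
rows and $g+1$ columns. Its \emph{lower members} are the minors
$(I_C,J_C-c)$, and its \emph{upper members} are the minors $(I_C+r,J_C)$.
Let $y_C$ be the column vector supported on $J_C$ with coordinates
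$\pm[I_C,J_C-c]$, signed so that $Ay_C$ vanishes on $I_C$. The other
coordinates of $Ay_C$ are the values of the upper members, up to sign.

A \emph{row family} $H=(I_H,J_H)$ of level $h$ has $h+1$ rows and $h$
columns. Its lower members $(I_H-r,J_H)$, its upper members $(I_H,J_H+c)$
and its row vector $x_H$ are defined by transposition. Two distinct minors
are \emph{adjacent} if they are members of one family. They are then common
members of exactly one row family and exactly one column family.

For any $x=x_H$ and $y=y_C$, the equality $(xA)y=x(Ay)$ is the Pl\"ucker
exchange identity
\begin{equation}\label{ex}
\sum_{c\in J_C\setminus J_H}(xA)_c\,y_c-
\sum_{r\in I_H\setminus I_C}x_r\,(Ay)_r=0 .
\end{equation}
We write it as $\sum_{d\in D}w_d=0$, where $w_d=\pm[H_d][C_d]$ and $H_d$,
$C_d$ are members of $H$, $C$. Its length is $m=|D|$.

Encode a minor or a family by the set consisting of its columns and the rows
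that it omits. Then $D=C\setminus H$, $H_d=H+d$, $C_d=C-d$ and
$|H\setminus C|=m-2$. So for $m\ge3$ the $2m$ minors are distinct. For $m=3$
they are the unions of $H\cap C$ with the six pairs from a four-element set.

Initially the entries of $A$ and the empty minor are known. A \emph{step}
takes an identity (\ref{ex}) with $m\ge3$ in which exactly one minor is
unknown, and solves for this minor. It costs $m-2$ additions, $m-1$
multiplications and one exact division, except that a multiplication or
division by the empty minor is not counted. Products are not shared between
steps. An \emph{exchange algorithm} is a sequence of steps after which
$\det A$ is known. We call it
\begin{itemize}
\item \emph{forward} if, in every step with $m\ge4$, the new minor is an
upper member of its family;
\item \emph{one-sided} if $h\le g+1$ in all steps, or $g\le h+1$ in all
steps.
\end{itemize}
Thus a forward algorithm may use any three-term identity, and may mix
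expansions of any length along rows and along columns. A one-sided algorithm
keeps one orientation, but may also use long back substitutions.

\begin{remark}
Suppose that the new minor belongs to $C$ and $h<l$. Since
$|J_C\cap J_H|\le l-1$, all but at most $l$ lower members of $C$ are known
before the step. The transposed statement also holds.
\end{remark}

\section{The known algorithms}

For $p<s<q$, two cases of (\ref{ex}) are
\begin{align}
\delta^pa^{s+1}_{ij}&=\delta^sa^{p+1}_{ij}-\sum_{c=p+1}^s
a^{p+1}_{ic}\delta^s_{cj}, && i,j>s,\label{fw}\\
\delta^s\delta^q_{ij}&=\delta^q\delta^s_{ij}-\sum_{c=s+1}^q
\delta^s_{ic}\delta^q_{cj}, && i\le s,\ j>q.\label{bk}
\end{align}
Their levels $(h,g)$ are $(p,s)$ and $(s-1,q)$. Dodgson's algorithm, in the
form given in \cite{Mal95}, uses (\ref{fw}) with $s=p+1$. The one-pass
algorithm uses expansions of minors of order two, (\ref{fw}) with $p=0$,
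and (\ref{bk}) with $q=s+1$. The combined algorithm uses the steps of both.
All three are both forward and one-sided.

The recursive procedure $\mathrm{Rec}(p,q)$ of \cite{Mal97} receives
$\delta^p$ and the minors $a^{p+1}_{ij}$ with $p<i\le q$, $j>p$. It returns
$\delta^q$ and the minors $\delta^q_{ij}$ with $p<i\le q<j$. For $q=p+1$
there is nothing to do. Otherwise it takes $s=\lfloor(p+q)/2\rfloor$ and
performs, in order,
\begin{itemize}
\item $\mathrm{Rec}(p,s)$, then (\ref{fw}) for $s<i\le q$, $j>s$;
\item $\mathrm{Rec}(s,q)$, then (\ref{bk}) for $p<i\le s$, $j>q$.
\end{itemize}
So $\mathrm{Rec}(0,n)$ is a one-sided exchange algorithm.

Outside its two calls, the procedure makes $(s-p)(q-s)(2n-s-q)$ additions in
at most $(q-p)n$ steps. By induction on $b=q-p$, it makes $b(b-1)(n-q)+N(b)$
additions in all. Hence $\mathrm{Rec}(0,n)$ makes $N(n)$ additions in at
most $n^2\lceil\log_2n\rceil$ steps. The number of its multiplications and
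divisions is therefore at most
\begin{equation}\label{up}
N(n)+2n^2\lceil\log_2n\rceil .
\end{equation}

\section{Bordered minors of a generic matrix}

An exchange algorithm is a list of index sets, and its cost does not depend
on the ring. We may therefore apply it to the matrix
\[
A=U\diag(\lambda_1,\dots,\lambda_n)V,\qquad
\lambda_i=\eps_1\cdots\eps_{i-1},
\]
where $\eps_1,\dots,\eps_n$ and the entries of $U$ and $V$ are
indeterminates. Put $K=\mathbb Q(U,V)$ and $F=K(\eps_1,\dots,\eps_n)$. Let
$K_k\subset K$ be generated by the first $k$ columns of $U$ and the first
$k$ rows of $V$. All spans are taken over $F$.

The \emph{adapted coordinates} of a row $x$ and a column $y$ are those of
$xU$ and $Vy$. Let $e_l$ be the column whose adapted coordinates form the
$l$-th unit vector. Let $\cU^k$ and $\cV^k$ be the spaces of rows and columns
whose first $k$ adapted coordinates vanish. They are defined over $K_k$. In
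bases over $K_k$, the bilinear form $A$ on $\cU^k\times\cV^k$ has $(n-k)^2$
entries that are algebraically independent over $K_k$.

Supports always refer to ordinary coordinates. A nonzero vector of $\cU^k$
or $\cV^k$ has support of size greater than $k$. For $|T|\ge k$, let
$R^k_T\subset\cU^k$ and $S^k_T\subset\cV^k$ consist of the vectors supported
on $I_T$ and on $J_T$. Both have dimension $|T|-k$. We use the same notation
for families.

Border a variable matrix $B$ by the first $k$ columns of $U$, the first $k$
rows of $V$ and a zero corner. Let $[T]^k(B)$ be the minor formed by $T$ and
the whole border. Up to a nonzero factor in $K_k$, it is the determinant of
the form $B$ on $R^k_T\times S^k_T$. Let $P^k_T\in S^k_T\otimes R^k_T$ be the
inverse of this form, viewed as an $n\times n$ matrix. Thus
\[
xBP^k_T=x\ \ (x\in R^k_T),\qquad P^k_TBy=y\ \ (y\in S^k_T),\qquad
d\log[T]^k=\tr(P^k_T\,dB).
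\]
If $|T|=k$, then $P^k_T=0$.

For families of level at least $k$, the construction of Section 2 applies to
the bordered matrix. This is Muir's law of extensible minors. It gives terms
$w^k_d$ with sum zero and, after deleting the border coordinates, vectors
$x^k_H\in R^k_H$ and $y^k_C\in S^k_C$. The vector $y^k_C$ spans the subspace
of $S^k_C$ annihilated by $R^k_CB$. The value $[T]^k$ of a member of $C$ is
linear in $y=y^k_C$. For a lower member it is $\pm y_c$. For an upper member
$(I_C+r,J_C)$ it is $\pm\rho By$, where $\rho\in R^k_T$ is a row over $K_k$
with $\rho_r=1$.

We need two formulas, in which we omit $k$ and write $x=x_H$, $y=y_C$:
\begin{gather}
\sum_dw_dP_{H_d}=yx=-\sum_dw_dP_{C_d},\label{split}\\
dy=\tr(P_T\,dB)\,y-P_T\,dB\,y\qquad\text{for every member $T$ of $C$}.
\label{dy}
\end{gather}
To obtain (\ref{split}), evaluate the $H_d$ at $B$ and the $C_d$ at another
matrix $B'$. The left side of (\ref{ex}) becomes $x(B-B')y$. Now
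differentiate in $B$, and in $B'$, at $B=B'$. For (\ref{dy}), observe that
$dy+P_T\,dB\,y$ lies in $S_C$ and is annihilated by $R_CB$. So it is a
multiple of $y$. Applying the linear function that gives $[T]$ shows that
the multiplier is $d\log[T]$.

Let $T,T'$ be adjacent, of orders at least $k$ and not both $k$. Their
common families give an identity of length two, so by (\ref{split})
\begin{equation}\label{edge}
P_{T'}-P_T\ \text{is a nonzero multiple of}\ y_Cx_H .
\end{equation}

From now on all these quantities are evaluated at $B=A$, unless stated
otherwise. Let $\pi_l$ be the successive substitution $\eps_1=0$, then
$\eps_2=0$, and so on up to $\eps_l=0$. It is defined on a valuation ring of
$F$. For a subspace $W$, let $\pi_lW$ be the span of the images of those
vectors of $W$ on which $\pi_l$ is defined. As for any valuation ring,
$\dim\pi_lW=\dim W$. An element is \emph{bounded} if $\pi_n$ is defined on
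it. Every $\pi_l$ is then defined on it, and $\pi_n=\pi_n\pi_l$.

\begin{lemma}\label{lim}
Let $0\le k\le l\le n$ and $|T|\ge k$.

{\rm(a)} $\pi_l(\lambda_{l+1}P^k_T)$ equals $\lambda_{l+1}P^l_T$ if
$|T|\ge l$, and $0$ otherwise. The operator $P^k_TA$ on $\cV^k$ is bounded.

{\rm(b)} Let $R\subset\cU^k$ be defined over $K_k$, of dimension $t-k$. Then
$R\cap\cU^t=0$. If $t<l$, $x\in R$ and $xA$ is bounded, then
$\pi_l(xAe_l)=0$.

{\rm(c)} For families of level at least $l$, we have $\pi_l(Fy^k_C)=Fy^l_C$
and $\pi_l(Fx^k_H)=Fx^l_H$. Every $x^k_H$ can be scaled so that its
coordinates on $I_H$, and their inverses, are bounded.
\end{lemma}

\begin{proof}
Columns $k+1,\dots,t$ of $U$ are generic over $K_k$, so $R\cap\cU^t=0$. Hence
$R$ has a basis $x_{k+1},\dots,x_t$ over $K$ in which the first $t$ adapted
coordinates of $x_i$ form the $i$-th unit vector. If $x=\sum\alpha_ix_i$ and
$xA$ is bounded, then each $\alpha_i\lambda_i=xAe_i$ is bounded. For $l>t$,
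$xAe_l$ is a $K$-linear combination of the products
$\alpha_i\lambda_i\cdot\lambda_l/\lambda_i$, and $\pi_l$ sends these to zero.
This proves (b).

Take $t=|T|$ and such bases $x_i$ of $R^k_T$ and $y_i$ of $S^k_T$. Then
\[
\Gamma=(x_iAy_j)=\Lambda+\lambda_{t+1}Q,\qquad
P^k_T=\sum_{i,j}y_i(\Gamma^{-1})_{ij}x_j,
\]
where $\Lambda=\diag(\lambda_{k+1},\dots,\lambda_t)$ and $Q$ is polynomial in
$\eps_{t+1},\dots,\eps_n$. In
\[
\Gamma^{-1}=(1+\lambda_{t+1}\Lambda^{-1}Q)^{-1}\Lambda^{-1}
\]
the first factor is bounded. The rows $x_iA/\lambda_i$ are bounded too, so
$P^k_TA$ is bounded. For $t\le l$ the same formula gives
$\pi_l(\lambda_{l+1}\Gamma^{-1})=0$.

For $t>l$, divide $\Gamma$ into blocks after the index $l$. The upper left
block $\Gamma_1$ satisfies $\pi_l(\lambda_{l+1}\Gamma_1^{-1})=0$, as above.
The other blocks are $\lambda_{l+1}$ times matrices free of
$\eps_1,\dots,\eps_l$. The lower right block is the matrix of $A$ on
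$R^l_T\times S^l_T$. Block inversion now gives (a).

For the first part of (c), apply (a) and (\ref{edge}) to a lower and an upper
member. For the second, take $l=h$. The line $Fx^h_H=R^h_H$ is defined over
$K$, and its nonzero vectors have support $I_H$.
\end{proof}

\section{Evaluation of the number of steps\\ that cross a given order}

Fix an exchange algorithm. ``Known'' will mean known at its end, and
``earlier'' will mean known before the step under discussion. A step
\emph{crosses} $j$ if its new minor has order at least $j$ and some other
minor in it has order less than $j$. Let $\nu_j$ be the number of such steps.

Let $q_k$ be the dimension of the span of the $P^k_T$, over all known $T$
with $|T|\ge k$. Call a family \emph{$k$-full} if all but at most $k$ of its
lower members are known. For $k<l$, let $Y_{kl}$ be the span of the $y^l_C$,
over all $k$-full column families of level at least $l$. Define $Y'_{kl}$ in
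the same way from row families, and put
\[
\sigma_{kl}=\dim Y_{kl}+\dim Y'_{kl}.
\]

\begin{lemma}\label{cross}
For $2\le j\le n$, we have $\nu_j\ge q_j+\sum_{k=1}^{j-1}\sigma_{kj}$.
\end{lemma}

\begin{proof}
Let $L$ be the span of the $P^0_T$, over known $T$ with $|T|\ge j$. By
(\ref{split}), a step that does not cross $j$ adds nothing to $L$. Thus
$\nu_j\ge\dim L=\dim\pi_jL$. By Lemma \ref{lim}(a), $\pi_jL$ contains $P^j_T$
for all these $T$.

Let $C$ be $k$-full of level $g\ge j>k$. Choose $J_0\subset J_C$ of size $k$
such that $(I_C,J_C-c)$ is known for every $c\in J_C\setminus J_0$. Fix one
such column $c_0$. For each of the other $g-k$ columns $c$, formula
(\ref{edge}) gives a matrix $y^0_Cx^{(c)}\in L$. Here $x^{(c)}$ is supported
on $I_C$, and $x^{(c)}A$ vanishes on $J_C-c-c_0$ but not at $c$. So the rows
$x^{(c)}$ span a space $W$ of dimension $g-k$.

This space annihilates the columns of $A$ with indices in $J_0$. The map
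$\pi_j$ takes the span of these columns to the span of the first $k$ columns
of $U$, because the first $k$ rows of $V$ are independent on $J_0$. Hence
$\pi_jW\subset R^k_C$, with equality by dimension. Therefore
\[
y^j_C\otimes R^k_C\subset\pi_jL .
\]
Since $g>k$, some row in $R^k_C$ has adapted coordinate $k+1$ equal to $1$.

Write matrices in adapted coordinates. For each $k$ with $1\le k<j$, we have
found $\dim Y_{kj}$ matrices in $\pi_jL$ whose first $j$ rows and first $k$
columns vanish, and whose columns number $k+1$ form a basis of $Y_{kj}$. Row
families give matrices of the transposed form. In the $P^j_T$, both the first
$j$ rows and the first $j$ columns vanish. Inspecting columns $2,\dots,j$ in
turn, and then rows $2,\dots,j$, we see that the matrices found are
independent modulo the span of the $P^j_T$.
\end{proof}

\section{Directions ignored by the algorithm}

In this section and the next, $k$ is fixed with $1\le k<n$, and the
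superscript $k$ is omitted. Unless stated otherwise, minors are known and
have order at least $k$. Let $\cN$ be the space of bilinear forms $X$ on
$\cU^k\times\cV^k$ such that $\tr(P_TX)=0$ for all $T$. Then
\begin{equation}\label{dimN}
\dim\cN=(n-k)^2-q_k .
\end{equation}
Fix $X\in\cN$.

If a step produces a minor of order greater than $k$, the family of this
minor has level at least $k$. Call the step \emph{inner} if the other family
also has level at least $k$, and \emph{entering} otherwise. In an entering
step, the family of the new minor is already $k$-full before the step, by the
Remark in Section 2.

\begin{lemma}\label{line}
For every $T$, the value $[T]^k(A+tX)$ does not depend on $t$. In particular,
$P_TX$ is nilpotent. If an entering step produces a member of $C$, then
$y_C(A+tX)$ does not depend on $t$ either.
\end{lemma}

\begin{proof}
Minors of order $k$ have constant values. We continue by induction along the
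algorithm. For an inner step, use the bordered identity (\ref{ex}).

For an entering step, assume by symmetry that $T$ belongs to $C$. All but at
most $k$ coordinates of $y=y_C(A+tX)\in\cV^k$ are constant, so $y$ is
constant. This settles the case of a lower member. The value
$\pm\rho(A+tX)y$ of an upper member is affine in $t$, and its derivative at
zero vanishes because $X\in\cN$.

Finally, $\det(1+tP_TX)=[T]^k(A+tX)/[T]^k(A)=1$.
\end{proof}

Thus $\cN$ can be viewed as a space of nilpotent matrices. Gerstenhaber's
bound for such spaces \cite{Ger} is too weak to give the constant $1/3$. We
shall instead split $X$ into a part due to row operations and a part due to
column operations. The tool is the classical Liouville form on nilpotent
matrices. Its independence of the triangularizing flag reflects the isotropy
of the Steinberg variety \cite[Chapter 3]{CG}. We prove what we need.

\begin{lemma}\label{pot}
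There are matrices $G_T,G'_T\in\cV^k\otimes\cU^k$, equal to zero for $|T|=k$,
such that $G_T+G'_T=P_TXP_T$. For adjacent $T,T'$ and $E=P_{T'}-P_T$, they
satisfy
\begin{equation}\label{dG}
G_{T'}-G_T=EXP_T=EXP_{T'},\qquad G'_{T'}-G'_T=P_TXE=P_{T'}XE .
\end{equation}
For an inner step they satisfy
\begin{equation}\label{sG}
\sum_dw_d(G_{H_d}+G_{C_d})=0,\qquad\sum_dw_d(G'_{H_d}+G'_{C_d})=0 .
\end{equation}
\end{lemma}

\begin{proof}
Write operators on $\cV^k$ in a basis over $K_k$. Let $\partial$ be a
derivation of $F$ over $K_k$, and let $Z$ be nilpotent. Choose $M$ such that
$M^{-1}ZM$ is strictly upper triangular, and put
\[
\theta_\partial(Z)=\tr(Z\,\partial M\,M^{-1}).
\]
This value does not change if $M$ is multiplied on the right by an invertible
upper triangular matrix. Right multiplication by a permutation matrix does
not even change $\partial M\,M^{-1}$. By the Bruhat decomposition, two choices
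of $M$ satisfy $M'b'=Mbw$, with $b,b'$ upper triangular and $w$ a permutation
matrix. So $\theta_\partial(Z)$ is well defined.

The entries of $A$ on $\cU^k\times\cV^k$ are algebraically independent over
$K_k$. Extend the partial derivatives in these entries to $F$. Define $G_T$
by requiring, for each of these derivations,
\[
\tr(G_T\,\partial A)=-\theta_\partial(P_TX),
\]
and put $G'_T=P_TXP_T-G_T$.

Let $T,T'$ be adjacent. If both have order $k$, then (\ref{dG}) is trivial.
Otherwise put $Z=P_TX$ and $Z'=P_{T'}X$. By (\ref{edge}), $Z'-Z=EX=y\xi$ for
$y=y_C$ and some linear function $\xi$. Both operators are nilpotent, so
\[
1=\det(1+tZ')/\det(1+tZ)=1+t\xi(1+tZ)^{-1}y .
\]
Hence $\xi Z^iy=0$ for all $i\ge0$. The operators $Z$ and $Z'$ therefore
preserve the span of the vectors $Z^iy$. They agree on this span and on the
quotient by it. So one matrix $M$ triangularizes both, and its first columns
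can be taken to be the nonzero vectors $\dots,Z^2y,Zy,y$. By (\ref{dy}),
\[
\theta_\partial(Z')-\theta_\partial(Z)=\xi\,\partial y
=-\xi P_T\,\partial A\,y=-\tr(EXP_T\,\partial A).
\]
This is the first equality of (\ref{dG}). The others follow from $EXE=0$,
which holds because $E$ has rank one and $\tr(EX)=0$.

For an inner step, let $P_H$ be one of the $P_{H_d}$, and let $P_C$ be one of
the $P_{C_d}$. From $\sum w_d=0$, (\ref{split}) and (\ref{dG}) we get
\[
\sum w_dG_{H_d}=yxXP_H,\qquad\sum w_dG'_{C_d}=-P_CXyx .
\]
Now differentiate (\ref{split}) along $A+tX$. The $w_d$ are constant, and
$P_T$ has derivative $-P_TXP_T$. By (\ref{dy}) and its transpose, $y$ and $x$
have derivatives $-P_CXy$ and $-xXP_H$. Hence
\[
\sum w_d(G_{H_d}+G'_{H_d})=P_CXyx+yxXP_H=-\sum w_d(G_{C_d}+G'_{C_d}).
\]
The last two displays give (\ref{sG}).
\end{proof}

The next lemma is the only place where the restriction on the algorithm
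enters.

\begin{lemma}\label{supp}
If the algorithm is forward or one-sided, then $G_T$ and $G'_T$ lie in
$S_T\otimes R_T$.
\end{lemma}

\begin{proof}
Their sum lies in this space, so it suffices to treat one of them. We use
induction along the algorithm. Let $T$ be a new minor with $|T|>k$.

Suppose that $h\le g+1$ in all steps. We claim that $G'_T=0$. For an inner
step this follows from (\ref{sG}). For an entering step, let $T'$ be an
earlier lower member of the family of $T$. If this family is $C$, then
$P_{T'}Xy_C=0$ by Lemma \ref{line} and (\ref{dy}). If it is $H$, then
$k\le h\le g+1\le k$, so $P_{T'}=0$. In both cases (\ref{dG}) gives
$G'_T=G'_{T'}=0$. If $g\le h+1$ in all steps, then $G_T=0$ in the same way.

Suppose that the algorithm is forward, and let $T'$ be an earlier minor
adjacent to $T$. By induction and (\ref{dG}), $G_T$ is supported on
$(J_T\cup J_{T'})\times(I_T\cup I_{T'})$. So it suffices that each row or
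column outside $T$ lies outside some such $T'$.

If $T$ is an upper member of $C$, the other $C_d$ have their columns in
$J_T$, and any two of them have no common row outside $I_C$. An upper member
of $H$ is treated by transposition. If $m=3$, then $T$ is adjacent to four
minors of the step. In the encoding of Section 2, their intersection is
contained in $T$ and their union contains $T$. This is the required property
for columns and for rows, respectively.
\end{proof}

From now on the algorithm is forward or one-sided. Define a linear map
$\gamma_T:R_T\to R_T$, written on the right, by
\[
x\gamma_T=xAG_T .
\]
We let maps and linear functions on rows act on tensors through the right
factor. Lemma \ref{supp} then gives $G_T=P_T\gamma_T$.

\begin{lemma}\label{gam}
Consider families of level at least $k$ with at least two known members.

{\rm(a)} The maps $\gamma_T$ of the members of $C$ have a common extension
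$\gamma_C$ to the sum of their domains.

{\rm(b)} The maps $\gamma_T$ of the members of $H$ have a common extension
$\gamma_H$ to $R_H$. It satisfies $x_H\gamma_H=x_HXP_T$ for every known member
$T$, and $R_H\gamma_H\subset R_T$ for every known lower member $T$.

{\rm(c)} In an inner step, $x_H\gamma_H=x_H\gamma_C$.

{\rm(d)} Every $T$ has a flag $0=R_k\subset R_{k+1}\subset\dots\subset
R_{|T|}=R_T$ with $\dim R_i=i-k$ and $R_i\gamma_T\subset R_{i-1}$. The flag is
defined over $K_k$ and does not depend on $X$.
\end{lemma}

\begin{proof}
Let $T,T'$ be adjacent and not both of order $k$. Let $x,y$ be the vectors of
their common families. Put $R^-=R_T\cap R_{T'}$ and $R^+=R_T+R_{T'}$. Since
$R^-Ay=0$, formula (\ref{dG}) shows that $\gamma_T$ and $\gamma_{T'}$ agree on
$R^-$. Let $\gamma$ be their common extension to $R^+$. Then
$E\gamma=G_{T'}-G_T$, and so
\[
x\gamma=xXP_T=xXP_{T'}\in R^- .
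\]
Thus $G_T$ and $G_{T'}$ differ by an element of $\cV^k\otimes R^-$. By Lemma
\ref{supp}, both lie in this space. Hence $R^+\gamma\subset R^-$.

Part (a) follows, because the spaces $R_T$ of distinct upper members are
independent modulo $R_C$. For (b), take a known member $T$. If it is upper,
put $\gamma_H=\gamma_T$. If it is lower, then $R_H=R_T\oplus Fx_H$, and we
extend $\gamma_T$ by $x_H\gamma_H=x_HXP_T$. For any other known member $T'$,
this is the map $\gamma$ above, or the zero map if both have order $k$. This
proves (b).

In an inner step, $x_H\in\sum_dR_{C_d}$. Substitute $G_T=P_T\gamma_T$ in
(\ref{sG}) and use (\ref{split}). This gives (c).

For (d), use induction. Let $|T|>k$, and let $T'$ be an earlier adjacent
minor. Intersect the flag of $T'$ with $R^-$ and delete repetitions. Append
$R_T$ if it differs from $R^-$. The inclusion $R^+\gamma\subset R^-$ gives
the required property.
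\end{proof}

\section{Evaluation of the number\\ of ignored directions}

\begin{lemma}\label{main}
For a forward or one-sided algorithm and $1\le k<n$,
\[
q_k+\sum_{l=k+1}^n\sigma_{kl}\ge(n-k)^2 .
\]
\end{lemma}

\begin{proof}
Let $X\in\cN$ be bounded. We shall confine $\pi_nX$ to a space of dimension
at most $\sum_l\sigma_{kl}$ that does not depend on $X$. By (\ref{dimN}), this
suffices. Scale all $x_H$ as in Lemma \ref{lim}(c).

\emph{Boundedness.} We show by induction that $x\gamma_TA$ is bounded for
every bounded $x\in R_T$. This property passes to the common extensions on
sums of such spaces, since the spaces are defined over $K$. If two members of
$H$ have it, then so does $\gamma_H$. Indeed, either their spaces sum to
$R_H$, or both have order $k$ and $\gamma_H=0$. This settles new members of
$H$. A new lower member of $C$ has $R_T=R_C$, which is contained in the space
of an earlier member.

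It remains to consider $T=(I_C+r,J_C)$. In an inner step, take $x=x_H$. Then
$x\gamma_CA=x\gamma_HA$ is bounded. In an entering step, take the vector $x$
of the row family containing $T$ and an earlier lower member $T'$ of $C$.
Then $x\gamma_CA=xXP_{T'}A$ is bounded by Lemma \ref{lim}(a).

In both cases write $x=x_r\rho+x'$, where $\rho\in R_T$ is a row over $K$ with
$\rho_r=1$. The row $x'$ is bounded and lies in the sum of the spaces of
earlier members of $C$. Since $1/x_r$ is bounded, so is $\rho\gamma_TA$. As
$R_T=R_C+F\rho$, the induction is complete.

\emph{Passage to one column.} Fix $l>k$. Define a linear function $\varphi_T$
on $R_T$ by
\[
\varphi_T(x)=\pi_l(x\gamma_TAe_l)\qquad\text{for rows $x\in R_T$ over $K$}.
\]
Define $\varphi_H$ and $\varphi_C$ in the same way from $\gamma_H$ and
$\gamma_C$. For an inner step, Lemma \ref{gam}(c) gives
\begin{equation}\label{phi}
\varphi_H(\pi_lx_H)=\varphi_C(\pi_lx_H).
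\end{equation}
For each of these functions, Lemma \ref{lim}(b) gives the following rule.
\begin{quote}
$(*)$ If $x$ is a row over $K$, and $x\gamma$ lies in a subspace defined over
$K_k$ of dimension less than $l-k$, then $\varphi(x)=0$.
\end{quote}

Let $|T|\ge l$. By $(*)$, $\varphi_T$ vanishes on the term $R_l$ of the flag
of $T$. By Lemma \ref{lim}(b), $R_T=R_l\oplus R^l_T$. Therefore $\varphi_T$
is determined linearly by the vector
\[
z_T=P^l_T\varphi_T\in S^l_T .
\]
In particular, $z_T=0$ implies $\varphi_T=0$.

\emph{Claim: $z_T\in Y_{kl}$.} If $|T|=l$, then $z_T=0$. For $|T|>l$ we use
induction and consider the step that produces $T$. The family of $T$ has
level at least $l$, so there are three cases.

\emph{Case 1: both levels are at least $l$.} Here $\pi_lx_H$ is a nonzero
multiple of $x^l_H$. Take (\ref{split}) with superscript $l$. Apply
$\varphi_H$ to its first equality and $\varphi_C$ to its second. By
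(\ref{phi}),
\[
\sum_dw^l_d(z_{H_d}+z_{C_d})=0 .
\]
All coefficients are nonzero, so $z_T\in Y_{kl}$.

\emph{Case 2: $T$ belongs to $H$, and $g<l$.} The lower members $(I_H-r,J_H)$
with $r\in I_H\setminus I_C$ are known. By Lemma \ref{gam}(b), the image of
$\gamma_H$ is supported on $I_H\cap I_C$. This set has fewer than $l$
elements. By $(*)$, $\varphi_H=0$, and hence $z_T=0$.

\emph{Case 3: $T$ belongs to $C$, and $h<l$.} By (\ref{edge}), the vectors $z$
of any two known members of $C$ differ by a multiple of $y^l_C$. If
$y^l_C\in Y_{kl}$, the claim follows.

Suppose that $y^l_C\notin Y_{kl}$. Then $C$ is not $k$-full, so the step is
inner. By induction, all earlier members of $C$ have the same vector $z$. Its
coordinate $c$ vanishes whenever $(I_C,J_C-c)$ is an earlier member. By the
Remark in Section 2, its support has at most $l$ elements. Since $z\in\cV^l$,
we get $z=0$. So $\varphi_{T'}=0$ for every earlier member $T'$ of $C$.

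If $T$ is a lower member, this already gives $\varphi_T=0$. Let
$T=(I_C+r,J_C)$. The lower member $H_r$ of $H$ is known and has order $h<l$.
By Lemma \ref{gam}(b) and $(*)$, $\varphi_H=0$. Write $x_H=x_r\rho+x'$ as
above. Then (\ref{phi}) becomes $\pi_l(x_r)\,\varphi_T(\rho)=0$, with
$\pi_l(x_r)\ne0$. Again $\varphi_T=0$. The claim is proved.

\emph{The determinant.} Take $T$ of order $n$. Then $P_T$ is the inverse of
the form $A$ on $\cU^k\times\cV^k$, and
\[
X=AG_TA+AG'_TA .
\]
The first summand is bounded. The map $\pi_l$ takes its $l$-th adapted column
to $\varphi_T$, which lies in
\[
W_l=\{\varphi:\ \varphi(R_l)=0,\ P^l_T\varphi\in Y_{kl}\}.
\]
This space does not depend on $X$, and $\dim W_l\le\dim Y_{kl}$. The $l$-th
column of $\pi_n(AG_TA)$ lies in $\pi_nW_l$. So $\pi_n(AG_TA)$ lies in a fixed
space of dimension at most $\sum_{l>k}\dim Y_{kl}$.

Transposition interchanges $G$ and $G'$ in the statements of Lemmas \ref{pot}
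and \ref{supp}, and we have used only those statements. Hence
$\pi_n(AG'_TA)$ lies in a fixed space of dimension at most
$\sum_{l>k}\dim Y'_{kl}$. The sum of the two spaces contains $\pi_nX$.
\end{proof}

\section{Evaluation of the number of operations}

\begin{theorem}
Every forward or one-sided exchange algorithm for the determinant of order
$n$ makes at least $N(n)$ multiplications and divisions, and at least
$N(n-1)$ multiplications. In both measures, the minimum over this class is
$n^3/3+O(n^2\log n)$.
\end{theorem}

\begin{proof}
First we show that the orders of the minors in a step differ by at most
$m-1$. The identity has at least $g-h+1$ column terms and at least $h-g+1$
row terms. If both kinds occur, the orders differ by at most
$|g-h|+1\le m-1$. If there are only column terms, then $g\ge h+1$, and the
orders $g$ and $h+1$ differ by at most $m-2$. The case of only row terms is
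symmetric.

So a step crosses at most $m-1$ values $j\ge2$. If it contains the empty
minor, it crosses at most $m-2$ such values. In either case the step makes at
least one multiplication for each value crossed, and at least one further
multiplication or division.

Let the algorithm have $s$ steps, $N^m$ multiplications and $N^d$ divisions.
We have shown that
\[
N^m\ge\sum_{j=2}^n\nu_j,\qquad N^m+N^d\ge s+\sum_{j=2}^n\nu_j .
\]
By Lemmas \ref{cross} and \ref{main},
\[
\sum_{j=2}^n\nu_j\ \ge\ \sum_{j=2}^nq_j+\sum_{1\le k<j\le n}\sigma_{kj}
\ \ge\ \sum_{k=1}^{n-1}(n-k)^2-q_1\ =\ N(n)-q_1 .
\]
Now $q_1\le(n-1)^2$. Also $q_1\le s$, because $P^1_T=0$ for the entries of
$A$. This gives both lower bounds. The upper bound is (\ref{up}).
\end{proof}

The table compares the leading terms, in units of $n^3/24$. Its first three
lines are taken from \cite{Mal95} and the fourth from \cite{Mal97}.

\begin{center}
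\begin{tabular}{|l|c|c|c|}
\hline
algorithm & $N^m$ & $N^d$ & $N^m+N^d$\\
\hline
Dodgson's & 16 & 8 & 24\\
One-pass & 12 & 4 & 16\\
Combined & 11 & 3 & 14\\
Recursive & 8 & 0 & 8\\
\hline
Lower bound (forward or one-sided) & 8 & 0 & 8\\
\hline
\end{tabular}
\end{center}

\section{Conclusion}

Among forward and one-sided exchange algorithms, the constant $7/12$ of the
combined algorithm can be lowered to $1/3$ and no further. The bound holds
for multiplications alone. So the recursive algorithm is asymptotically
optimal in this class for any fixed positive prices of multiplication and
division, as in the modular case of \cite{Mal95}.

The theorem does not cover exchange algorithms that use long back
substitutions and also mix the two orientations; Lemma \ref{supp} is not
proved for them. Nor does it determine the best constant when the price of an
operation grows with the orders of its operands, as it does in polynomial
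rings.

\end{document}
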